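\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\hs}{\hat\sigma}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The frozen modes of the Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the spin glass order of the zero-field Gaussian SK model is
shared among the eigenvectors of the coupling matrix. Let $t=1-T/T_c$ tend to
zero with the number of spins $N$, with $t\ge N^{-1/3+\varepsilon}$. We prove
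that the number of frozen modes is of order $\max(1,Nt^6)$: for $k=o(Nt^3)$,
the top $k$ eigenvectors carry asymptotically all of the frozen weight $t$ if
$k\gg Nt^6$, and none of it if $k\ll Nt^6$. The count is thus governed by the
variable $tN^{1/6}$, which has been proposed as the number of replica symmetry
breaking steps of a finite system. At every fixed $0<T<T_c$, using recent
results of Aronow and Lopatto, we find the limiting distribution of the weight
over the spectrum exactly. It is an invertible transform of the Parisi
function, so as $N\to\infty$ the couplings and one equilibrium configuration
determine the Parisi measure. The top fraction $\alpha$ of the modes carries a
limiting weight of order $\alpha^{1/6}$. Finally we bound the weight at the
spectral edge by the sample-to-sample fluctuations of the free energy. With the
recently established size of these fluctuations, the top mode has weight
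$O(N^{-1/6})$ in probability at fixed $0<T<T_c$. We do not prove the matching
lower bound.
\end{abstract}

\section{Introduction}
\label{intro}

The low-temperature phase of the Sherrington--Kirkpatrick (SK) model \cite{SK}
is usually described by comparing copies of the system with one another. This
leads to Parisi's replica symmetry breaking (RSB) solution \cite{Parisi,Tala}.
An older description compares a single copy with its couplings, by expanding the
spins in the eigenvectors, or modes, of the coupling matrix. The paramagnet
becomes unstable along the top mode \cite{TAP}, and in the spherical model all
the order condenses into that mode \cite{KTJ}. For Ising spins the modes
interact. One would like to know how many of them share the order, in what
proportions, and what this has to do with RSB.

Aspelmeier, Billoire, Marinari and Moore \cite{ABMM} argued that a system of $N$
spins at reduced temperature $t=1-T/T_c$ supports about $K(N)\sim tN^{1/6}$
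steps of RSB. They accordingly separated the critical regime, where $Nt^3$ is
fixed, from an RSB regime, where $Nt^6$ is large. The second variable also
appears in the count of metastable states \cite{BM}. The number of RSB steps has
no evident definition in a finite system, but the weight carried by the top $k$
modes has one. We prove that, as $t\to0$ with $t\ge N^{-1/3+\varepsilon}$, the
order is carried by one mode when $Nt^6$ is small and by about $Nt^6$ modes when
$Nt^6$ is large. Throughout the paper the couplings are Gaussian and there is no
external field.

The results are stated in Sec.~\ref{TF}. In Sec.~\ref{structure} we solve the
problem at fixed $0<T<T_c$ in the limit $N\to\infty$. Each level $u$ of the
Parisi hierarchy turns out to have its own spectral profile, concentrated on a
fraction of order $u^6$ of the modes. In Sec.~\ref{ssf} we relate the weight of
the top modes to the fluctuations of the free energy, and in Sec.~\ref{number}
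we prove the $Nt^6$ law. That proof rests on a concentration estimate for random
rotations of the eigenvectors, established in the two appendices. It does not
use the Parisi solution.

The closest rigorous work concerns the critical regime. The spherical partition
function is the average of the Ising one over rotations \cite{Comets}. Du and
Huang \cite{DH1,DH2} showed that at $T_c$ their ratio tends to one, and found
the critical overlap law. Cheng, Liu, Shao and Xu \cite{CLSX} extended the
comparison to $t\ll N^{-1/4}$, by means of a cubic bound on the overlap tail.
Our second moment estimate follows the idea of these papers. Their range lies
well inside $Nt^6\ll1$, where a single mode freezes, while our main concern is
the range where the Ising and spherical models behave differently.

At fixed $T<T_c$, Lopatto \cite{Lop} proved that the Parisi measure is supported
on an interval. Aronow and Lopatto identified the limiting overlap array
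\cite{AL1} and obtained quantitative Parisi formulas \cite{AL2}. The variance of
the free energy was shown to be of order $N^{1/3}$ in \cite{OAI}. We use these
preprints only for our fixed-temperature statements. Non-rigorous calculations
of the mode amplitudes in the spin glass phase, and the expectation that the top
mode has weight $N^{-1/6}$, go back to Sompolinsky and Dasgupta \cite{Som,DS}.
We claim no priority for these predictions.

\section{Theoretical framework}
\label{TF}

Let $J$ be a GOE matrix: it is symmetric, and its entries $J_{ij}$, $i\le j$,
are independent centred Gaussians of variance $(1+\delta_{ij})/N$. Put
\[
F=\log\Big(2^{-N}\sum_{\sigma\in\{\pm1\}^N}e^{\beta\,\sigma\cdot J\sigma/2}\Big),
\qquad t=1-\frac1\beta .
\]
The diagonal of $J$ does not affect the Gibbs measure, and it adds $\beta^2/2$
to $\Var F$. We write $\langle\cdot\rangle$ for the thermal average. The symbols
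$\PP$ and $\E$ refer to the disorder and the Gibbs samples together.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $J$, with orthonormal
eigenvectors $v_j$. With $\hs=\sigma/\sqrt N$, define the staggered
magnetizations and their cumulative weight by
\[
m_j=v_j\cdot\hs,\qquad M_k=\sum_{j\le k}m_j^2,\qquad\text{so that } M_N=1 .
\]
Let $\rho$ be the semicircle law on $[-2,2]$, let $\mu$ be the Parisi measure,
and put $x(u)=\mu([0,u])$. Define
\begin{equation}
\chi(u)=\beta\int_u^1x(u')\,du',\qquad
\rho_\chi(d\lambda)=\frac{1-\chi^2}{(1-\lambda\chi+\chi^2)^2}\,\rho(d\lambda)
\quad(0\le\chi<1).
\label{kernel}
\end{equation}
We shall see that $\rho_\chi$ is a probability measure, and that $\chi(u)<1$ for
$u>0$.

\begin{theorem}\label{T1}
Fix $\beta>1$. Let $\sigma,\tau$ be independent Gibbs samples, with overlap
$q=\sigma\cdot\tau/N$. For every continuous $\varphi$, in probability as
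$N\to\infty$,
\begin{align}
\sum_j\varphi(\lambda_j)\,m_j(\sigma)^2
&\longrightarrow\int_0^1du\int\varphi\,d\rho_{\chi(u)},\label{onerep}\\
\sum_j\varphi(\lambda_j)\,m_j(\sigma)m_j(\tau)
-\sgn(q)\int_0^{|q|}du\int\varphi\,d\rho_{\chi(u)}&\longrightarrow0 .\label{tworep}
\end{align}
The limits in \eqref{onerep} determine $\beta$ and $\mu$. For each
$\alpha\in(0,1]$, the weight $M_{\lfloor\alpha N\rfloor}$ converges in
probability to a number between $c_\beta\alpha^{1/6}$ and $C_\beta\alpha^{1/6}$,
where $c_\beta,C_\beta>0$ depend only on $\beta$.
\end{theorem}

The overlap distribution $P_J(q)$ of one sample is not self-averaging. By
\eqref{onerep}, its disorder average can nevertheless be recovered from one
configuration of one sample.

Near $T_c$ the Edwards--Anderson order parameter is $t$ to leading order. The
next theorem locates this frozen weight at finite $N$. The restriction
$k=o(Nt^3)$ serves to exclude the thermal contribution to $M_k$, whose natural
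size is $(k/N)^{1/3}$.

\begin{theorem}\label{T2}
Fix $\varepsilon>0$. Let $t=t_N\to0$ with $t\ge N^{-1/3+\varepsilon}$, and let
$k=k_N\ge1$ be integers with $k=o(Nt^3)$. Then, in probability,
\[
\frac{M_k}{t}\longrightarrow
\begin{cases}1&\text{if }k/(Nt^6)\to\infty,\\[2pt]
0&\text{if }k/(Nt^6)\to0.\end{cases}
\]
In particular $m_1^2/t\to1$ if $tN^{1/6}\to0$, and $m_1^2/t\to0$ if
$tN^{1/6}\to\infty$.
\end{theorem}

\begin{theorem}\label{T3}
There is an absolute constant $C$ such that, for all $N$, all $\beta>0$ and
$N^{-2/3}\le\delta\le1$,
\begin{equation}
\E\sum_{j:\,\lambda_j\ge2-\delta}m_j^2\le\frac C\beta\sqrt{\delta\,\Var F}.
\label{edgebound}
\end{equation}
Consequently, for fixed $\beta>1$ and fixed $k$, the sequence $N^{1/6}M_k$ is
tight.
\end{theorem}

We quote three facts about the model at fixed $\beta>1$. Theorem~\ref{T1} uses
the first two, and the last sentence of Theorem~\ref{T3} uses the third.
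Theorem~\ref{T2} uses none of them.

\begin{itemize}
\item[(P1)] The array of overlaps $R_{ab}=\hs^a\cdot\hs^b$ of independent Gibbs
samples converges in law to $(s_as_bQ_{ab})$ \cite{AL1}. Here $Q$ is the overlap
array of the Ruelle cascade associated with $\mu$, with $Q_{aa}=1$, and the
$s_a$ are fair signs independent of each other and of $Q$. The array $Q$ is
ultrametric and obeys the Ghirlanda--Guerra identities \cite{Pan}: given
$(Q_{cd})_{c,d\le p}$, and for $a\le p$, the law of $Q_{a,p+1}$ is
$p^{-1}(\mu+\sum_{c\le p,\,c\ne a}\delta_{Q_{ac}})$.
\item[(P2)] The support of $\mu$ is $[0,q_\beta]$ with $q_\beta<1$ \cite{Lop}.
Moreover $\chi(0)=1$, and $c_\beta u\le x(u)\le C_\beta u$ for small $u$
\cite[Sec.~1.2, Step~4]{AL2}.
\item[(P3)] $N^{-1/3}\Var F$ has a finite limit \cite{OAI}.
\end{itemize}

We also need some standard facts about the spectrum. Put
$\cN(\lambda)=\#\{j:\lambda_j\ge\lambda\}$ and
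$\cN_0(\lambda)=N\rho([\lambda,\infty))$. For $l\ge1$, let $\cR(l)$ be the set
of ordered spectra $\Lambda=(\lambda_j)$ such that
\[
\max_j|\lambda_j|\le2+(l/N)^{2/3},\qquad
\sup_\lambda|\cN(\lambda)-\cN_0(\lambda)|\le l .
\]
\begin{itemize}
\item[(G1)] For each $\varepsilon>0$, the GOE spectrum lies in
$\cR(N^\varepsilon)$ with probability tending to one \cite{EYY}.
\item[(G2)] $\E(\cN(\lambda)-\cN_0(\lambda))^2\le C(1+\cN_0(\lambda))$ for all
$\lambda$.
\item[(G3)] The probability that
\begin{equation}
B^{-1}(j/N)^{2/3}\le\lambda_1-\lambda_j\le B(j/N)^{2/3}
\quad\text{for all }2\le j\le N
\label{spacing}
\end{equation}
tends to one when $N\to\infty$ and then $B\to\infty$.
\end{itemize}
For the GUE, (G2) holds because $\E\cN=\cN_0+O(1)$ \cite{GT} and the variance of
a determinantal count is at most its mean. By \cite{FR}, twice the GUE count is,
up to an error of one, the sum of independent GOE counts of sizes $N$ and $N+1$.
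Their means differ by at most one, by interlacing, and (G2) follows. For (G3),
apply (G2) and Chebyshev's inequality at the points where $\cN_0$ is a large
power of two. The finitely many remaining eigenvalues converge on the scale
$N^{-2/3}$ to distinct limits \cite{RRV}.

Below, $c$ and $C$ are positive constants, absolute unless they carry a
subscript, and $a\ll b$ means $a/b\to0$.

\section{The structure of the staggered magnetization}
\label{structure}

In this section we prove Theorem~\ref{T1}. Define Chebyshev polynomials by
$U_{-1}=0$, $U_0=1$ and $U_{n+1}=\lambda U_n-U_{n-1}$. They are orthonormal for
$\rho$, and
\begin{equation}
\int\frac{U_n(\lambda)-U_n(y)}{\lambda-y}\,\rho(dy)=U_{n-1}(\lambda),\qquad
\sum_{n\ge0}\chi^{n+1}U_n(\lambda)=\frac{\chi}{1-\lambda\chi+\chi^2}.
\label{cheb}
\end{equation}
Differentiating the second identity in $\chi$ shows that
$\int U_n\,d\rho_\chi=(n+1)\chi^n$. In particular $\rho_\chi$ has mass one. Put
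\[
A^n_{ab}=\hs^a\cdot U_n(J)\hs^b,\qquad
g_n(q)=(n+1)\sgn(q)\int_0^{|q|}\chi(u)^n\,du .
\]
We shall show that, for $a=b$ as well as for $a\ne b$,
\begin{equation}
\E\big(A^n_{ab}-g_n(R_{ab})\big)^2\longrightarrow0 .
\label{claim}
\end{equation}
This gives \eqref{onerep} and \eqref{tworep} for polynomials. The general case
follows by approximation, since all the measures involved have total variation
at most one and $\PP(\|J\|\le3)\to1$. Equation \eqref{claim} is trivial for
$n=0$. We assume it for $n$ and prove it for $n+1$.

\paragraph{Integration by parts.}
Let $a,b\le p$. Let $\Phi$ be either a continuous function of the overlaps of
the first $p$ replicas, or $A^{n+1}_{ab}$ itself. We apply
$\E[J_{ij}\Psi]=N^{-1}\E[D_{ij}\Psi]$ to the explicit factor $J$ in
$\E[\Phi\;\hs^a\cdot JU_n(J)\hs^b]$, where $D_{ij}$ is the derivative in the
direction $e_ie_j^T+e_je_i^T$. There are three contributions.

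The derivative of a monomial $J^l$ in $U_n(J)$ gives
\[
\sum_{i<l}\frac{\tr J^i}{N}\;\hs^a\cdot J^{l-1-i}\hs^b
+\frac lN\,\hs^a\cdot J^{l-1}\hs^b .
\]
By the semicircle law and \eqref{cheb}, these terms add up to $A^{n-1}_{ab}$,
with an error that vanishes in $L^2$. The derivative of $\Phi$ contributes
$O(1/N)$. The derivative of the Gibbs weights of the $p$ replicas gives
$\beta\sum_{c\le p}R_{ac}A^n_{cb}-\beta pR_{a,p+1}A^n_{p+1,b}$. By the recursion
for $U_{n+1}$ and the induction hypothesis,
\begin{equation}
\begin{gathered}
\E[\Phi A^{n+1}_{ab}]=\E[\Phi T_p]+o(1),\\
T_p=\beta\sum_{c\le p}R_{ac}\,g_n(R_{cb})-\beta p\,R_{a,p+1}\,g_n(R_{p+1,b}).
\end{gathered}
\label{ibp}
\end{equation}

\paragraph{The sum over replicas.}
We evaluate $T_p$ on the limiting array (P1). The computation is the familiar
multiplication rule for Parisi matrices \cite{MP}. Since $g_n$ is odd, the signs
factor out as $s_as_b$. Write $q=Q_{ab}$, $u=Q_{ac}$, $v=Q_{cb}$ and $g=g_n$. By
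ultrametricity, $u<q$ forces $v=u$, and $u>q$ forces $v=q$. This remains true
when indices coincide. Hence
\[
u\,g(v)=u\,g(q)+q\,g(v)-q\,g(q)+\one_{\{u<q\}}(q-u)(g(q)-g(u)).
\]
Given $q$, each term depends on at most one of $u$ and $v$. By the
Ghirlanda--Guerra identities, for Lipschitz $\psi$ the conditional mean of
$\sum_{c\le p}\psi(Q_{ac})-p\psi(Q_{a,p+1})$ given the first $p$ replicas is
$\psi(1)-\int\psi\,d\mu=\int_0^1\psi'x$. So the conditional mean of $T_p$ is
$s_as_b\,\beta\,\Gamma(q)$, where
\[
\Gamma(q)=g(q)\int_0^1x+q\int_0^1g'x-\int_{[0,q)}(q-u)(g(q)-g(u))\,\mu(du).
\]
We have $\Gamma(0)=0$. Since $g'=(n+1)\chi^n$ and $\beta x=-\chi'$,
\[
\beta\,\Gamma'(q)=g'(q)\chi(q)+\beta\int_q^1g'x=(n+2)\chi(q)^{n+1}.
\]
Thus $\beta\Gamma=g_{n+1}$ on $[0,1]$. Abbreviate $A=A^{n+1}_{ab}$ and
$\gamma=g_{n+1}(R_{ab})$. We have shown that, for every continuous function
$\Phi$ of the overlaps of $p$ replicas,
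\begin{equation}
\E[\Phi A]=\E[\Phi T_p]+o(1)=\E[\Phi\gamma]+o(1).
\label{weak}
\end{equation}

\paragraph{Closing the induction.}
Take $a,b\le2$. Use in turn \eqref{ibp} with $\Phi=A$, then \eqref{weak} with
$\Phi=T_2$ and $p=3$, and then \eqref{weak} with $\Phi=\gamma$ and $p=2$. Up to
$o(1)$ these give
\[
\E A^2=\E[AT_2]=\E[\gamma T_2]=\E\gamma^2=\E[\gamma A].
\]
So $\E(A-\gamma)^2\to0$, which is \eqref{claim} for $n+1$.

\paragraph{Inversion and the edge exponent.}
The diagonal case of \eqref{claim} reads
\begin{equation}
\frac{\sigma\cdot U_n(J)\sigma}{(n+1)N}\longrightarrow\int_0^1\chi(u)^n\,du .
\label{moments}
\end{equation}
These moments determine the law of $\chi(u)$ for uniform $u$, and hence the
continuous decreasing function $\chi$. Then $\beta x=-\chi'$, and $x=1$ near
$u=1$. This determines $\beta$ and $\mu$.

Finally, $1-\lambda\chi+\chi^2=(1-\chi)^2+\chi(2-\lambda)$. Therefore, uniformly
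in $\chi\in[0,1)$ and $\delta\in(0,1]$,
\[
\rho_\chi([2-\delta,2])\asymp\min\{1,\ \delta^{3/2}(1-\chi)^{-3}\}.
\]
By (P2), $1-\chi(u)\asymp u^2$ on $[0,1]$, with constants depending on $\beta$.
Integrating over $u$, the limit measure in \eqref{onerep} gives $[2-\delta,2]$ a
mass of order $\delta^{1/4}$. This measure has no atoms, and
$\alpha=\rho([2-\delta,2])\asymp\delta^{3/2}$. The statement about
$M_{\lfloor\alpha N\rfloor}$ follows. \qed

\section{The sample-to-sample fluctuations of the free energy}
\label{ssf}

\subsection{The weight at the edge}

We prove Theorem~\ref{T3}. Let $\psi$ be smooth and nondecreasing, equal to $0$
below $2-2\delta$ and to $1$ above $2-\delta$, with $\psi'\le2/\delta$. Regard
$J\mapsto\psi(J)$ as a vector field on symmetric matrices with the
Hilbert--Schmidt metric. Its derivative is symmetric, and its eigenvalues are
the divided differences $\psi[\lambda_i,\lambda_j]$, $i\le j$. Put
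$D=\frac N2\tr(J\psi(J))-\operatorname{div}\psi(J)$. Since
$\nabla F=\frac{N\beta}2\langle\hs\hs^T\rangle$, Gaussian integration by parts
gives
\[
\frac{N\beta}2\,\E\sum_j\psi(\lambda_j)m_j^2=\E[(F-\E F)D],\qquad
\E D^2=\frac N2\,\E\tr\psi(J)^2+\E\sum_{i\le j}\psi[\lambda_i,\lambda_j]^2 .
\]
For $i\le j$, the divided difference vanishes unless $\lambda_i>2-2\delta$, and
it is at most $C/(\delta+(2-\lambda_j)_+)$. The last sum is therefore at most
\[
C\,\cN(2-2\delta)\sum_{l\ge0}(2^l\delta)^{-2}\,\cN(2-2^l\delta).
\]
By (G2), $\E\,\cN(2-y)^2\le CN^2y^3$ for $y\ge N^{-2/3}$. Hence
$\E D^2\le CN^2\delta$, and the Cauchy--Schwarz inequality gives
\eqref{edgebound}.

Now take $\delta=AN^{-2/3}$. By (P3) the bound is $C_\beta\sqrt A\,N^{-1/6}$.
For fixed $k$, the probability that $\lambda_k\ge2-\delta$ is close to one when
$A$ is large. This proves tightness. \qed

\subsection{Fluctuations at fixed spectrum}

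From here on, including the appendices, $t$ and $k$ are as in Theorem~\ref{T2}
and $N$ is large. Put $V=Nt^4+\log N$, and fix integers $k_1$ with
\begin{equation}
k+V+N^\varepsilon\ll k_1\ll Nt^3 .
\label{k1}
\end{equation}
Given its spectrum, $J$ has the law of $O^T\Lambda O$. Here $\Lambda$ is viewed
as a diagonal matrix, and $O$ is Haar distributed on $SO(N)$, with rows $v_j$.
Thus $m=O\hs$. For any deterministic $\Lambda$, let $F(\Lambda,O)$ be the
corresponding free energy, let $f(\Lambda)$ be its mean over $O$, and let
$\PP_\Lambda$ be the joint law of $O$ and a Gibbs sample $\sigma$.

Let $dm$ be the uniform probability on the unit sphere. The spherical model is
\[
Z_S=\int e^{N\beta\,m\cdot\Lambda m/2}\,dm,\qquad
G(dm)=g(m)\,dm,\qquad g(m)=e^{N\beta\,m\cdot\Lambda m/2}/Z_S .
\]
The ratio $X(O)=e^{F(\Lambda,O)}/Z_S=2^{-N}\sum_\sigma g(O\hs)$ has mean one.
The following estimate is proved in Appendix~\ref{appB}.

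\begin{proposition}\label{conc}
There are $c_0\in(0,1)$ and $C$ such that, for all $\Lambda\in\cR(Nt^3)$ and
$0\le\vartheta\le c_0$,
\[
\E X^{-c_0}\le e^{CV},\qquad
\E\,e^{\vartheta(F(\Lambda,O)-f(\Lambda))}\le Ce^{C\vartheta^2V}.
\]
\end{proposition}

Let $\QQ_\Lambda$ have density $X$ with respect to $\PP_\Lambda$. Under
$\QQ_\Lambda$ the configuration $\sigma$ is uniform, $m$ is independent of it
with law $G$, and $O$ is uniform subject to $O\hs=m$. For any event $A$,
\[
\langle\one_A\rangle\le\langle\one_A\rangle^{c_0/2}
=X^{-c_0/2}\,(X\langle\one_A\rangle)^{c_0/2}.
\]
The Cauchy--Schwarz and Jensen inequalities then give
\begin{equation}
\PP_\Lambda(A)\le e^{CV}\,\QQ_\Lambda(A)^{c_0/2}.
\label{transfer}
\end{equation}

Put $a=\sum_j(\lambda_1-\lambda_j)m_j^2$, so that $0\le a\le5$.

\begin{lemma}\label{mass}
There is $a_0>0$ such that, for every fixed $\eta>0$ and all large $N$,
\begin{align*}
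\PP_\Lambda\big(M_{k_1}>(1+\eta)t\ \text{ or }\ a<a_0\big)&\le e^{-k_1}
&&\text{for }\Lambda\in\cR(2k_1),\\
\PP_\Lambda\big(M_{k_1}<(1-\eta)t\big)&\le e^{-k_1}
&&\text{for }\Lambda\in\cR(N^\varepsilon).
\end{align*}
In particular $\E_\Lambda M_{k_1}\le2t$ for $\Lambda\in\cR(2k_1)$.
\end{lemma}

\begin{proof}
We show in Appendix~\ref{appA} that each of these events $A$ satisfies
$-\log G(A)\gg k_1$. Since $V\ll k_1$, the lemma follows from \eqref{transfer}.
\end{proof}

The comparison \eqref{transfer} cannot resolve free energy differences smaller
than $V$. Moving the weight $t$ among the top $Nt^6$ modes costs only about
$Nt^5$, so a finer argument is needed.

\section{The number of frozen modes}
\label{number}

In this section we prove Theorem~\ref{T2}. By (G1) and (G3), it suffices to fix
$B$ and prove the theorem under $\PP_\Lambda$, uniformly over the spectra
$\Lambda\in\cR(N^\varepsilon)$ that obey \eqref{spacing}. We call these spectra
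\emph{typical}.

The function $f$ is convex, nondecreasing and symmetric in the $\lambda_j$, and
\[
\frac{\partial f}{\partial\lambda_j}=\frac{N\beta}2\,w_j,\qquad
w_j=\E_\Lambda m_j^2 .
\]
Convexity and symmetry imply $w_1\ge w_2\ge\cdots$. Let $\one_l$ be the vector
whose first $l$ entries are $1$ and whose other entries are $0$. We first
compare raising $l$ degenerate modes with raising only one of them.

\begin{lemma}\label{net}
Let $l\le k_1$, $\theta>0$ and $0<\eta\le1$. Suppose that the first $l$ entries
of $\Lambda'$ are equal, and that $\Lambda'+\theta\one_1$ and
$\Lambda'+\theta\one_l$ belong to $\cR(2k_1)$. Then
\[
f(\Lambda'+\theta\one_l)-f(\Lambda'+\theta\one_1)
\le CN\theta t\,\eta^2+C\big(\sqrt{Vl}+l\big)\log(3/\eta).
\]
\end{lemma}

\begin{proof}
Let $\mathcal U$ be an $\eta$-net of the unit sphere of $\mathbb R^l$, with
$|\mathcal U|\le(3/\eta)^l$. Then
$\max_{u\in\mathcal U}(u\cdot m)^2\ge(1-\eta^2)M_l$. Let $F_u$ be the free
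energy for the coupling matrix $O^T(\Lambda'+\theta uu^T)O$. It follows that
\[
F(\Lambda'+(1-\eta^2)\theta\one_l,O)\le\log|\mathcal U|+\max_uF_u .
\]
Since the first $l$ entries of $\Lambda'$ are equal, each $F_u$ has the law of
$F(\Lambda'+\theta\one_1,O)$. By Proposition~\ref{conc},
\[
\E\max_uF_u\le f(\Lambda'+\theta\one_1)
+\vartheta^{-1}\log(C|\mathcal U|)+C\vartheta V .
\]
Choose $\vartheta=\min(c_0,\sqrt{l/V})$. Finally, by convexity and
Lemma~\ref{mass}, replacing $(1-\eta^2)\theta$ by $\theta$ raises $f$ by at most
$N\beta\theta t\eta^2$.
\end{proof}

\subsection{The case $k\gg Nt^6$}

Let $\Lambda$ be typical and let $k<l\le k_1$. Obtain $\Lambda'$ by lowering the
first $l$ entries of $\Lambda$ to $\lambda_l$, and put
$\theta=\lambda_1-\lambda_l$. Both spectra in Lemma~\ref{net} lie in
$\cR(N^\varepsilon+l)\subset\cR(2k_1)$, and $\Lambda'+\theta\one_1\le\Lambda$
entrywise. By convexity and monotonicity,
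\[
\frac{N\beta}2\sum_{j\le l}(\lambda_1-\lambda_j)w_j
\le f(\Lambda'+\theta\one_l)-f(\Lambda)
\le f(\Lambda'+\theta\one_l)-f(\Lambda'+\theta\one_1).
\]
By \eqref{spacing} and the ordering of the $w_j$, the left side is at least
$c_BN(l/N)^{2/3}\,l\,w_l$. Lemma~\ref{net} now gives
\[
\frac{l\,w_l}t\le C_B\big[\eta^2+u_l\log(3/\eta)\big],\qquad
u_l=\Big(\frac{n_*}l\Big)^{1/6}+\Big(\frac l{Nt^3}\Big)^{1/3},
\]
where $n_*=V^3/(N^2t^6)\le4Nt^6+o(1)$. We have $n_*\ll k$ and $k_1\ll Nt^3$, so
$u_l\to0$ uniformly in $l$. Taking $\eta^2=u_l$, we get
$w_l\le C_Bt\sqrt{u_l}/l$. Summing over $l$,
\[
\E_\Lambda(M_{k_1}-M_k)\le C_B\,t
\Big[\Big(\frac{n_*}k\Big)^{1/12}+\Big(\frac{k_1}{Nt^3}\Big)^{1/6}\Big]=o(t).
\]
By Lemma~\ref{mass}, $M_{k_1}/t\to1$ in probability. Hence $M_k/t\to1$.

\subsection{The case $k\ll Nt^6$}

Here $Nt^6\to\infty$, so $V\le2Nt^4$. The idea is that Ising spins prefer an
eigenvector whose entries are of nearly equal size. We deform $v_1$ slightly in
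that direction. If $v_1$ carried a finite share of the frozen weight, the
deformation would gain more free energy than is available.

\begin{lemma}\label{flow}
Let $1\ll n\ll Nt^6$ and $0<\theta\ll t\sqrt{n/N}$. Obtain $\Lambda^0$ from a
typical spectrum by raising its first $n$ entries to $\lambda_1$, and put
$\Lambda^1=\Lambda^0+\theta\one_1$. Then, uniformly over typical spectra,
\[
f(\Lambda^1)-f(\Lambda^0)=o(N\theta t).
\]
\end{lemma}

\begin{proof}
Since $n\ll k_1$ and $\theta\ll t^4\ll(k_1/N)^{2/3}$, both spectra lie in
$\cR(2k_1)$.

\emph{Step 1: the deformation.} Put $z=\sqrt N\,v_1$ and
$\kappa=-N^{-1}\sum_i\cos z_i$. Let $b$ be the projection of the vector
$(\sin z_i)_i/\sqrt N$ orthogonally to $v_1$. This is the gradient of $\kappa$
on the sphere. Starting from a Haar distributed $O_0$, let $O_s$ follow the flow
\[
\dot v_1=b,\qquad\dot v_j=-(b\cdot v_j)\,v_1\quad(j\ge2).
\]
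This is the gradient flow of $\kappa$ on $SO(N)$, for the metric described in
Appendix~\ref{appB}. Its divergence is the spherical Laplacian
\[
\Delta\kappa=\sum_i\Big(1-\frac{z_i^2}N\Big)\cos z_i-\frac{N-1}N\sum_iz_i\sin z_i .
\]
This function has Haar mean zero and is $CN$-Lipschitz in $v_1$. As $|b|\le1$,
the relative entropy of the law of $O_s$ with respect to Haar measure is
\[
H(s)=-\int_0^s\E\,\Delta\kappa(O_{s'})\,ds'\le CNs^2 .
\]
We run the flow up to time $S=\alpha\sqrt{n/N}$, where $\alpha\in(0,1]$ is
fixed. Then $H(s)\le C\alpha^2n$.

For $i=0,1$, let $\PP^i_s$ be the joint law of $O_s$ and a Gibbs sample for
$(\Lambda^i,O_s)$. Its relative entropy with respect to $\PP_{\Lambda^i}$ is
also $H(s)$. Therefore
\begin{equation}
\E^i_s\Psi\le H(s)+\log\E_{\Lambda^i}e^\Psi,\qquad
\PP^i_s(A)\le\frac{H(s)+\log2}{\log(1/\PP_{\Lambda^i}(A))}.
\label{entropy}
\end{equation}
By Lemma~\ref{mass} and \eqref{k1},
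\begin{equation}
\PP^i_s(M_{k_1}>2t\ \text{ or }\ a<a_0)\le Cn/k_1=o(t^2).
\label{bad}
\end{equation}

\emph{Step 2: the gain in free energy.} In this step $\lambda_j$ denotes the
entries of $\Lambda^i$, and $J=O^T\Lambda^iO$. Along the flow
$\dot m_1=\sum_{j\ge2}(b\cdot v_j)m_j$ and $\dot m_j=-(b\cdot v_j)m_1$ for
$j\ge2$. Hence
\[
\frac d{ds}F(\Lambda^i,O_s)=N\beta\langle m_1\Xi\rangle,\qquad
\Xi=\frac{h\cdot\sin z}{\sqrt N},\qquad h=(\lambda_1-J)\hs .
\]

We first study $\Xi$ under $\QQ_{\Lambda^i}$, given $\sigma$ and $m$. Then $O$
is uniform on a coset of $SO(N-1)$. Since $h=O^T(\lambda_1-\Lambda^i)m$ and
$v_1=O^Te_1$, the function $\Xi$ is $C$-Lipschitz in $O$.

To find its conditional mean, write $v_1=m_1\hs+r\omega$, where
$r=(1-m_1^2)^{1/2}$ and $\omega$ is a uniform unit vector orthogonal to $\hs$.
We have $h\cdot\hs=a$ and $h\cdot v_1=0$. By symmetry, the mean of $h$ given
$v_1$ is therefore $a\hs-(am_1/r)\omega$, and both coefficients are bounded by
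$|h|\le5$. We can couple $\sqrt N\omega$ with a standard Gaussian vector at mean
square distance $O(1)$. Since the sine is odd, the signs of the spins drop out.
With $\xi$ a standard Gaussian variable, the conditional mean of $\Xi$ is thus
$\bar\Xi+O(N^{-1/2})$, where
\[
\bar\Xi=a\,\E_\xi\Big[\Big(1-\frac{m_1}r\xi\Big)\sin(m_1+r\xi)\Big]
=a\,e^{-r^2/2}(\sin m_1-m_1\cos m_1).
\]
From $\sin y-y\cos y=\int_0^yu\sin u\,du$ and $|m_1|\le1$ we get
\begin{equation}
a\,m_1^4/6\le m_1\bar\Xi\le a\,m_1^4/3 .
\label{quartic}
\end{equation}

Concentration of measure on $SO(N-1)$ gives
$\QQ_{\Lambda^i}(N(\Xi-\bar\Xi)^2>u)\le Ce^{-cu}$. By \eqref{transfer},
$\E_{\Lambda^i}\exp(cN(\Xi-\bar\Xi)^2)\le e^{CV}$ for a smaller $c$. By
\eqref{entropy},
\[
\E^i_s(\Xi-\bar\Xi)^2\le C(V+n)/N\le Ct^4 .
\]
Also $\E^i_sm_1^2\le3t$ by \eqref{bad}, so
$\E^i_s|m_1(\Xi-\bar\Xi)|\le Ct^{5/2}$. Together with \eqref{bad} and
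\eqref{quartic}, this gives, uniformly in $s\le S$,
\begin{equation}
c\,\E^i_sm_1^4-o(t^2)\le\frac1N\frac d{ds}\E F(\Lambda^i,O_s)
\le C\,\E^i_sm_1^4+o(t^2).
\label{gain}
\end{equation}

\emph{Step 3: the degenerate spectrum gains little.} Under $\PP_{\Lambda^0}$ the
law of $(m_1,\dots,m_n)$ is rotation invariant. So the moments of $nm_1^2/M_n$
are at most those of $\xi^2$, and
$\E_{\Lambda^0}\exp(nm_1^2/(4M_n))\le\sqrt2$. By \eqref{entropy},
$\E^0_s[m_1^2/M_n]\le C\alpha^2+o(1)$. With \eqref{bad} this yields
\begin{equation}
\E^0_sm_1^4\le(C\alpha^2+o(1))\,t^2 .
\label{flat}
\end{equation}

\emph{Step 4: conclusion.} Put
\[
d(s)=\frac2{N\beta\theta t}\,\E\big[F(\Lambda^1,O_s)-F(\Lambda^0,O_s)\big].
\]
By convexity in $\theta$, we have $0\le d(s)\le\E^1_sm_1^2/t\le3$. In particular
$\E^1_sm_1^4\ge t^2d(s)^2$. Equations \eqref{gain} and \eqref{flat} now give
\[
d'(s)\ge\frac t\theta\big(c\,d(s)^2-C\alpha^2-o(1)\big).
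\]
Suppose that $d(0)\ge d_0>0$ along a subsequence. Choose $\alpha$ with
$C\alpha^2\le cd_0^2/3$. For large $N$ the function $d$ then stays above $d_0$
on $[0,S]$, and
\[
d(S)\ge\frac{c\,d_0^2\,\alpha}3\cdot\frac{t\sqrt{n/N}}\theta\longrightarrow\infty .
\]
This contradicts $d(S)\le3$. Hence $d(0)\to0$.
\end{proof}

We can now finish the proof of Theorem~\ref{T2}. Choose $n$ with
$k\ll n\ll Nt^6$. Since $(n/N)^{1/6}\ll t$, we can then choose $\theta$ with
\begin{equation}
t\sqrt{k/N}+(n/N)^{2/3}\ll\theta\ll t\sqrt{n/N}.
\label{theta}
\end{equation}
Let $\Lambda$ be typical, and let $\Lambda^0,\Lambda^1$ be as in
Lemma~\ref{flow}. By convexity and monotonicity,
\begin{align*}
\frac{N\beta\theta}2\,\E_\Lambda M_k
&\le f(\Lambda+\theta\one_k)-f(\Lambda)\\
&\le\big[f(\Lambda^0+\theta\one_k)-f(\Lambda^1)\big]
+\big[f(\Lambda^1)-f(\Lambda^0)\big]+\big[f(\Lambda^0)-f(\Lambda)\big].
\end{align*}
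By \eqref{theta}, $\sqrt{Vk}+k\ll N\theta t$. So the first bracket is
$o(N\theta t)$, by Lemma~\ref{net} with $\eta$ arbitrarily small. The second is
$o(N\theta t)$ by Lemma~\ref{flow}. By convexity, Lemma~\ref{mass} and
\eqref{spacing}, the third is at most
\[
\frac{N\beta}2(\lambda_1-\lambda_n)\,\E_{\Lambda^0}M_n
\le C_BNt\,(n/N)^{2/3}=o(N\theta t).
\]
Hence $\E_\Lambda M_k=o(t)$. \qed

\section{Relation to a finite number of RSB steps}
\label{discussion}

This section is interpretation, and none of it is used in the proofs. By
\eqref{tworep}, level $u$ of the hierarchy is spread over the spectrum according
to $\rho_{\chi(u)}$. This measure has width $(1-\chi(u))^2\asymp u^4$, which
corresponds to about $Nu^6$ modes. Setting $u=t$ gives the count of
Theorem~\ref{T2}, which we obtained by an independent argument.

A level with $u<N^{-1/6}$ would occupy less than one mode. This suggests that
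all such levels merge into the top eigenvector, which would then have weight of
order $N^{-1/6}$. That is the size $t/K(N)$ of one step in the truncated scheme
of \cite{ABMM}. Theorem~\ref{T3} proves the upper bound in this prediction. We
have not proved the lower bound, which would require extending the
$\alpha^{1/6}$ law of Theorem~\ref{T1} down to $\alpha$ of order $1/N$. Our
results also say nothing about the number of peaks of $P_J(q)$.

\appendix
\section{Estimates for the spherical model}
\label{appA}

\subsection*{Comparison with a Gaussian measure}

For $z>\lambda_1$, let $\xi$ be a centred Gaussian vector with independent
coordinates of variances $\nu_j=1/(N\beta(z-\lambda_j))$. Put
\[
\Phi(z)=\frac12\Big[N\beta z-N-\sum_j\log(\beta(z-\lambda_j))\Big].
\]

\begin{lemma}\label{dom}
Let $\Lambda\in\cR(l)$, $2(l/N)^{1/3}\le y\le1$ and $z=2+y^2$. For every Borel
subset $A$ of the unit sphere,
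\[
G(A)\le CNe^{CNy^2(t+y)}\;\PP\big(\xi/|\xi|\in A,\ 1\le|\xi|^2\le1+1/N\big).
\]
Moreover $\log Z_S\ge\Phi(z)-CNy^2(t+y)-C\log N$.
\end{lemma}

\begin{proof}
In polar coordinates, the joint density of $(|\xi|^2,\xi/|\xi|)$ at $(1,m)$ is
$\pi_z\,g(m)$, where $\pi_z$ is the density of $|\xi|^2$ at $1$. Explicitly,
$\pi_z=c_NZ_Se^{-\Phi(z)}$, where $c_N\asymp\sqrt N$ depends only on $N$. The
joint density changes by a bounded factor as $|\xi|^2$ ranges over $[1,1+1/N]$.
So both assertions follow from
\begin{equation}
\pi_z\ge c\,e^{-CNy^2(t+y)}.
\label{pi}
\end{equation}

Consider first the minimizer $z_*$ of the convex function $\Phi$. There
$|\xi|^2$ has mean one and kurtosis at most $15$. It therefore lies on each side
of $1$ with probability at least $1/60$. By Markov's inequality, each of $[0,1]$
and $[1,120]$ has probability at least $1/120$. A sum of independent gamma
variables is self-decomposable, hence unimodal \cite{Yam}. So on one of these
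two intervals the density is largest at $1$, and $\pi_{z_*}\ge c$.

Next, let $\phi$ be monotone on $\{|\lambda|\le2+(l/N)^{2/3}\}$. Integration by
parts gives
\begin{equation}
\Big|\frac1N\sum_j\phi(\lambda_j)-\int\phi\,d\rho\Big|
\le\frac lN\,(\sup\phi-\inf\phi).
\label{count}
\end{equation}
For $\phi=1/(z-\lambda)$ the right side is at most $y/6$, while
$1-\int\phi\,d\rho\in[y/2,y]$. Hence $0\le\Phi'(z)\le CN(t+y)$, and so
$\lambda_1<z_*\le z$. The definition of $\cR(l)$ also gives
$\lambda_1\ge2-Cy^2$. By convexity, $\Phi(z)-\Phi(z_*)\le CNy^2(t+y)$, which
proves \eqref{pi}.
\end{proof}

\subsection*{The free energy and the overlap}

Let $\Lambda\in\cR(Nt^3)$. Apply Lemma~\ref{dom} with $y$ fixed, let
$N\to\infty$, and then let $y\to0$. Since $\int\log(2-\lambda)\,d\rho=1/2$, we
get, uniformly in $\Lambda$,
\begin{equation}
\log Z_S\ge N/4-o(N).
\label{ZS}
\end{equation}

For $2t\le y\le1$, \eqref{count} gives $\sum_j(z-\lambda_j)^{-2}\le CN/y$. So,
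for an independent copy $\xi'$ of $\xi$,
\[
\E\,e^{N\beta y^2\,\xi\cdot\xi'/4}
=\prod_j\Big(1-\frac{y^4}{16(z-\lambda_j)^2}\Big)^{-1/2}\le e^{CNy^3}.
\]
Applying Lemma~\ref{dom} to both replicas, we obtain
\[
G^{\otimes2}(|m\cdot m'|\ge r)\le CN^2\exp(C_1Ny^3-Ny^2r/4)
\]
for some $C_1\ge1$. The choice $y=r/(8C_1)$ gives
\begin{equation}
G^{\otimes2}(|m\cdot m'|\ge r)\le CN^2e^{-cNr^3}\qquad(16C_1t\le r\le1).
\label{cubic}
\end{equation}

\subsection*{The events of Lemma~\ref{mass}}

Put $\ell=(k_1/N)^{1/3}$, so that $\ell\ll t$. Let $\Lambda\in\cR(l)$, where
$l=2k_1$ or $l=N^\varepsilon$, and take $y=2(l/N)^{1/3}$. In both cases
$z-\lambda_j\ge c\ell^2$ for $j>k_1$. Put $\Sigma=\sum_{j>k_1}\xi_j^2$. Applying
\eqref{count} to $1/\max(z-\lambda,c\ell^2)$ and to its square, we get
\[
\E\Sigma=\frac{1+O(\ell)}\beta=1-t+o(t),\qquad
\sum_{j>k_1}\nu_j^2\le\frac C{N\ell},\qquad
\max_{j>k_1}\nu_j\le\frac C{N\ell^2}.
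\]
The standard tail bounds for weighted chi-square sums \cite{LM} then give
\[
\PP(\Sigma\le\E\Sigma-\eta t/2)\le e^{-c_\eta Nt^2\ell},\qquad
\PP(\Sigma\ge\E\Sigma+\eta t/2)\le e^{-c_\eta Nt\ell^2}.
\]
On the shell $1\le|\xi|^2\le1+1/N$, with $m=\xi/|\xi|$, the event
$M_{k_1}>(1+\eta)t$ implies the first of these deviations. The event
$M_{k_1}<(1-\eta)t$ implies the second.

The prefactor in Lemma~\ref{dom} is at most $CNe^{CNty^2}$. For $l=2k_1$ we have
$Nty^2\ll Nt^2\ell$, and for $l=N^\varepsilon$ we have $Nty^2\ll Nt\ell^2$. Both
$Nt^2\ell$ and $Nt\ell^2$ are much larger than $k_1=N\ell^3$, and
$k_1\gg\log N$. So $-\log G(A)\gg k_1$ for both events.

Finally, $g\le e^{3N}$ and $a\ge\sum_{j>N/2}m_j^2$. The uniform probability that
this sum is below $a_0$ is at most $(Ca_0)^{N/4}$. So $G(a<a_0)\le e^{-N}$ if
$a_0$ is small enough.

\section{Free energy fluctuations and the heat flow on $SO(N)$}
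\label{appB}

We prove Proposition~\ref{conc}. The plan is to write $X$, up to a negligible
remainder, as the heat evolution of a positive function whose second moment is
at most $e^{CV}$. The first step is a Gaussian splitting of the Boltzmann
weight, in the spirit of \cite{BB}.

Give $SO(N)$ the bi-invariant metric in which the generators
$e_ie_j^T-e_je_i^T$, $i<j$, are orthonormal. Its Ricci curvature is
$\varrho=(N-2)/2$. We write $P_s=e^{s\Delta}$ for the heat semigroup, both on
$SO(N)$ and on the unit sphere. The two actions agree on functions of $O\hs$. We
use the following known inequalities, for smooth functions $Y>0$ and $\Psi$ on
$SO(N)$.
\begin{itemize}
\item[(H1)] Reverse hypercontractivity \cite{MOS}: $\|P_sY\|_{-p}\ge\|Y\|_p$ if
$0<p<1$ and $e^{2\varrho s}\ge(1+p)/(1-p)$.
\item[(H2)] The reverse local logarithmic Sobolev inequality
\cite[Sec.~5.5]{BGL}:
$s\,|\nabla\log P_sY|^2\le P_s(Y\log Y)/P_sY-\log P_sY$.
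\item[(H3)] Exponential integrability \cite{BG}:
$\E\,e^{\Psi-\E\Psi}\le\E\,e^{|\nabla\Psi|^2/\varrho}$.
\end{itemize}
We also use the Li--Yau inequality on the sphere \cite{LY}. If $\omega_s$ is a
positive solution of the heat equation and $0<s<s'$, then
\begin{equation}
\omega_s(m)\le\omega_{s'}(m')\,(s'/s)^{N/2}
\exp\Big(\frac{\operatorname{dist}(m,m')^2}{4(s'-s)}\Big).
\label{LY}
\end{equation}

\paragraph{Step 1: running the heat flow backwards.}
Let $y$ be a centred Gaussian vector with covariance $N\beta(\Lambda+3)$. Then
$g(m)$ is proportional to $\E e^{y\cdot m}$. So $G$ is a mixture of von
Mises--Fisher laws, whose densities are proportional to $e^{y\cdot m}$. The
mixing weight of $\{|y|>DN\}$ is at most $\E[e^{|y|};|y|>DN]$. This is at most
$e^{-N}$ for a large absolute integer $D$.

By the theorem of Hartman and Watson \cite{HW}, each von Mises--Fisher law is
the law of a spherical Brownian motion, started at $y/|y|$ and stopped at an
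independent random time $\tau$. With generator $\Delta$, and $\nu=N/2-1$, this
time satisfies
\[
\E\,e^{-l(l+N-2)\tau}=\frac{I_{\nu+l}(|y|)}{I_\nu(|y|)}
\le\frac{(|y|/2)^l}{l!},\qquad l=0,1,2,\dots
\]
The inequality follows by comparing the two Bessel series term by term. For
$|y|\le DN$ and $l=4DN$, the right side is at most $e^{-l}$. With
$s_1=1/(10DN)$, Markov's inequality gives $\PP(\tau<s_1)\le e^{-l/2}\le e^{-N}$.
Hence there is a positive measure $\omega$, with mass between $1-2e^{-N}$ and
$1$, whose evolved densities $\omega_s=P_s\omega$ satisfy
\begin{equation}
\omega_{s_1}\le g .
\label{back}
\end{equation}

Let $\zeta\in(0,1/2)$ be a small constant, to be fixed in Step~2. Put
$s_0=\zeta s_1$, $s=s_1-s_0$, and
\[
Y(O)=2^{-N}\sum_\sigma\omega_s(O\hs),\qquad X_0=P_{s_0}Y .
\]
Then $X_0\le X$, $\E(X-X_0)\le2e^{-N}$ and $\E Y\ge1/2$.

\paragraph{Step 2: the second moment.}
We show that $\E Y^2\le e^{CV}$. Let $b(r)$ be the probability that two uniform
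configurations have overlap $r$, so that $b(r)\le e^{-Nr^2/2-Nr^4/12}$. For a
function $\phi$ on the sphere, let $W_\phi(r)$ be the mean of $\phi(m)\phi(m')$
over uniform pairs with $m\cdot m'=r$. Then
\[
\E Y^2=\sum_rb(r)\,W_{\omega_s}(r).
\]
This sum has $N+1$ terms, so it suffices to bound each by $e^{CV}$.

Suppose first that $|r|\le r_0$, where $r_0\le1/4$ is a small constant. Put
$s'=s(1+1/N)\le s_1$. By \eqref{LY},
$W_{\omega_s}(r)\le CW_{\omega_{s'}}(r')$ whenever $|r'-r|\le1/N$. At such $r'$
the overlap density of two uniform points on the sphere is at least
$ce^{-Nr^2/2-Nr^4}$. Integrating over those $r'$ with $|r'|\ge|r|$ gives
\[
b(r)W_{\omega_s}(r)\le CNe^{Nr^4}\,\omega_{s'}^{\otimes2}(|m\cdot m'|\ge|r|).
\]
For $|r|\le64C_1t$ this is already at most $e^{CV}$.

For $64C_1t<|r|\le r_0$, let $m$ and $m'$ diffuse independently for the further
time $s_1-s'\le1/(10N)$. Their mean overlap is multiplied by
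$e^{-2(N-1)(s_1-s')}\ge1/2$. Since overlaps are bounded by one, an absolute
overlap of at least $|r|$ ends up at least $|r|/4$ with probability at least
$|r|/4$. By \eqref{back} and \eqref{cubic},
\[
b(r)W_{\omega_s}(r)\le\frac{CN}{|r|}\,e^{Nr^4}\,
G^{\otimes2}(|m\cdot m'|\ge|r|/4)\le CN^4e^{Nr^4-cN|r|^3}.
\]
We fix $r_0\le c$, so that this is at most $CN^4$. The choice of $r_0$ does not
depend on $\zeta$.

Now suppose that $|r|>r_0$. By \eqref{LY} and \eqref{back},
$\omega_s\le(1-\zeta)^{-N/2}g$. The quantity $Z_S^2W_g(r)$ is the mean of
$\exp(\frac{N\beta}2(m\cdot\Lambda m+m'\cdot\Lambda m'))$ over pairs with
overlap $r$. If $\Lambda$ is replaced by a GOE spectrum, its average is exactly
$e^{N\beta^2(1+r^2)/2}$. With probability at least $1/2$, a GOE spectrum is
within $o(1)$ of $\Lambda$ in every entry. Together with \eqref{ZS} and
$\beta\to1$, this gives $W_g(r)\le e^{Nr^2/2+o(N)}$, uniformly in $r$. Hence
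\[
b(r)W_{\omega_s}(r)\le(1-\zeta)^{-N}e^{-Nr_0^4/12+o(N)}\le1,
\]
once $\zeta$ is fixed small enough.

\paragraph{Step 3: the negative moment.}
Since $\varrho s_0\ge c$, (H1) applies at time $s_0$ with a constant
$p\in(0,1)$. H\"older's inequality, interpolating $L^1$ between $L^p$ and $L^2$,
gives $\|Y\|_p\ge e^{-CV}$. Therefore
\begin{equation}
\E X^{-p}\le\E X_0^{-p}\le e^{CV}.
\label{neg}
\end{equation}
This proves the first assertion of the proposition for any $c_0\le p$.

\paragraph{Step 4: concentration.}
Put $L=\log X_0$. By (H2) and Jensen's inequality,
$s_0|\nabla L|^2\le\log(P_{s_0}(Y^2)/X_0^2)$. The Cauchy--Schwarz inequality,
Step~2 and \eqref{neg} give
\[
\E\exp\Big(\frac p4\,s_0|\nabla L|^2\Big)
\le(\E Y^2)^{p/4}\,(\E X_0^{-p})^{1/2}\le e^{CV}.
\]
Now apply (H3) to $\vartheta L$, and then Jensen's inequality with the exponent
$4\vartheta^2/(p\varrho s_0)$. This exponent is at most one when $\vartheta$ is
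below a small constant. We obtain
\[
\E\,e^{\vartheta(L-\E L)}\le e^{C\vartheta^2V}.
\]

It remains to pass from $X_0$ to $X$. Since $V=o(N)$,
\[
\E(X/X_0)^{p/2}\le1+(2e^{-N})^{p/2}(\E X_0^{-p})^{1/2}\le2 .
\]
Since $X\ge X_0$,
\[
F(\Lambda,O)-f(\Lambda)=\log X-\E\log X\le(L-\E L)+\log(X/X_0).
\]
A last application of the Cauchy--Schwarz inequality proves the second
assertion, for a small enough $c_0\le p/4$. \qed

\end{document}
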